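# Exact Conditions for Dimension-Free Data-Driven Stabilization of Two Classes of Noisy Linear Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider noisy linear systems made of known dynamics with scalar coefficients and one unknown $n\times n$ matrix. The prior on this matrix is any bounded class closed under direct sums and orthogonal changes of basis, such as a norm bound. We ask when a deterministic controller, learning from the running trajectory, can guarantee exponential input-to-state stability with constants independent of $n$. We derive two necessary conditions. One involves the logarithmic capacity of the spectrum of the prior. The other compares its Green function with the growth of uncontrollable modes. They are also sufficient when the unknown matrix enters through an invertible coupling, or through a rank-one coupling satisfying nondegeneracy assumptions that allow input delays and non-minimum-phase zeros. In both cases, a linear periodic controller attains the limit of all deterministic controllers. Under a norm bound, strict violation of either condition forces transients exponential in $n$.

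## I. Introduction

Most data-driven control methods start from data rich enough to describe the whole system [2]. Less data can suffice for a given task [3], particularly when prior knowledge is available [4]. Vanelli, Monshizadeh and Hendrickx [1] study an unknown state matrix of bounded norm and allow fewer samples than states. They characterize the consistent next states by interpolation conditions, and leave control design and other priors to future work. This raises a basic question: *which systems can be controlled with an amount of data, and a transient, that do not grow with the dimension?*

In a fixed dimension, switching and other nonlinear feedback laws stabilize compact families of stabilizable plants [5], [6]. The transient, however, can be exponential in the dimension [7], [8]. Exact limits of feedback are known for some scalar problems [9], [10], and a game characterizes the limit for vector Lipschitz systems [11]. To our knowledge, the boundary between dimension-free and dimension-dependent stabilization has not been determined for the systems studied here.

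As an illustration, take
$$y_{k+1}=(2I_n+A)y_k+u_{k-5}+v_k,\qquad \|A\|\le L .$$
If $A$ is known, any $L$ can be handled. A linear time-invariant (LTI) design that treats all coordinates alike needs $L<0.028$. We show that the limit for dimension-free control is exactly $L=1$. Below it, a controller whose memory does not depend on $n$ suffices. Above it, every deterministic controller suffers a peak exponential in $n$.

The contributions are as follows.

*1) Limits of learning:* We give two inequalities that dimension-free stabilization requires, even with nonlinear controllers of unlimited memory. The second resembles the data-rate theorem [12], with a Green function as the channel capacity.

*2) Matching controllers:* Under Assumption 2, which covers invertible and nondegenerate rank-one couplings, linear periodic controllers work whenever these inequalities hold.

Several ideas come from earlier work. The rotation argument of Section III follows Nemirovsky [13], and related constructions appear in [7]. The link between capacity and polynomial iterations is classical [14], [15], as are pointwise stabilizability tests over Banach algebras [16]. Conformal maps give optimal LTI gain margins [17], and periodic control can improve on those margins [18]. The open-loop rounds in the Appendix are related to generalized holds [19] and ensemble control [20]. What is new here is the exact threshold against all deterministic controllers.

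Section II states the problem, and Section III reduces it to polynomial trajectories. Section IV gives the main theorem and examples, and Section V concludes. The rank-one construction is in the Appendix.

### A. Notation

Vector norms are Euclidean, matrix norms are induced, and $\rho$ is the spectral radius. For a polynomial matrix $P(t)=\sum_jP_jt^j$, we write $P[A]=\sum_jP_j\otimes A^j$, so that $(PQ)[A]=P[A]Q[A]$. For a compact set $K\subset\mathbb C$, $\|p\|_K=\max_K|p|$. The letter $c$ denotes positive constants that may change from line to line.

## II. Problem setting

Consider
$$x_{k+1}=(F\otimes I_n+H\otimes A)\,x_k+(G\otimes I_n)\,u_k+v_k. \tag{1}$$
The matrices $F,H\in\mathbb R^{d\times d}$ and $G\in\mathbb R^{d\times r}$ are known, and $m=\operatorname{rank}H\ge1$. The matrix $A\in\mathbb R^{n\times n}$ is unknown. The state is measured and consists of $d$ blocks in $\mathbb R^n$.

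The model of [1] with an invertible input matrix corresponds to $d=1$, $F=0$, $H=G=1$. Larger $d$ allows known drift and actuator dynamics. Equation (1) also describes $n$ identical agents with an unknown interconnection [21].

### A. Prior knowledge on system dynamics

**Assumption 1.** The matrix $A$ belongs to a known nonempty class $\mathcal A$ of real square matrices of various sizes. The class is bounded in norm and closed under direct sums and orthogonal similarity.

The main example is $\mathcal L_L=\{A:\|A\|\le L\}$, with $L>0$. Symmetry or $A+A^\top\succeq0$ may be added.

Put $\|P\|_{\mathcal A}=\sup_{A\in\mathcal A}\|P[A]\|$. The *spectrum of the prior* is
$$K=\{t\in\mathbb C:\ |p(t)|\le\|p\|_{\mathcal A}\text{ for all complex polynomials }p\}.$$
This is the set of characters of the Banach algebra obtained by completing the polynomials in the seminorm $\|\cdot\|_{\mathcal A}$. It is nonempty, compact and symmetric about the real axis. Gelfand's formula gives
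$$\|p\|_K=\lim_{j\to\infty}\|p^j\|_{\mathcal A}^{1/j}\le\|p\|_{\mathcal A}. \tag{2}$$

The *capacity* $\operatorname{cap}K$ is the infimum of $\|p\|_K^{1/\deg p}$ over nonconstant monic polynomials. The *Green function* $g_K(t)$ is the least $g\ge0$ such that
$$|p(t)|\le e^{g\deg p}\,\|p\|_K\qquad\text{for all }p, \tag{3}$$
and is $+\infty$ if no such $g$ exists. It vanishes on $K$. Off $K$, it is the classical Green function with pole at infinity [22].

For $\mathcal L_L$, every point of the disc $|t|\le L$ is an eigenvalue of a scaled rotation in the class. Hence $K$ is this disc, and
$$\operatorname{cap}K=L,\qquad g_K(t)=\max\{0,\ln(|t|/L)\}. \tag{4}$$

### B. Prior knowledge on the noise

No noise bound is needed for the design. The guarantee below scales with the actual noise, and Remark 1 gives its form under the energy bound of [1]. The impossibility results hold with $v=0$.

### C. Objectives

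A *controller* is any sequence of maps $u_k=\psi_k(x_0,\dots,x_k)$.

**Definition 1.** System (1) is *dimension-free stabilizable* over $\mathcal A$ if there are $c>0$ and $0<\varrho<1$ with the following property. For every $n$, some controller ensures
$$\|x_k\|+\|u_k\|\le c\varrho^k\|x_0\|+c\sum_{j<k}\varrho^{k-1-j}\|v_j\| \tag{5}$$
for all $A\in\mathcal A$ of size $n$, all $x_0$, all $v$ and all $k$.

Our goal is to characterize this property.

## III. Interpolation and polynomial trajectories

**Definition 2.** A *polynomial trajectory* is a sequence of real polynomial matrices satisfying
$$X_0=I_d,\qquad X_{k+1}=(F+tH)X_k+GU_k,\qquad U_k=\sum_{j\le k}\Gamma_{kj}X_j$$
for some constant real matrices $\Gamma_{kj}$.

Let $\mathcal V_k$ be the real span of the rows of $X_0,\dots,X_k$. The last equation says that the rows of $U_k$ lie in $\mathcal V_k$. By induction, $X_k=H^kt^k+{}$terms of lower degree.

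**Proposition 1.** *If some polynomial trajectory has $\|X_T\|_{\mathcal A}\le1/2$, then a linear $T$-periodic controller, with gains independent of $n$, achieves (5).*

*Proof.* Apply $u_k=\sum_{j\le k}(\Gamma_{kj}\otimes I_n)x_j$ for $k<T$, and restart every $T$ steps. Within a period, all states and inputs depend on the initial state and the noise through finitely many fixed matrices $P[A]$. These are bounded over $\mathcal A$. In particular, $\|x_T\|\le\frac12\|x_0\|+c\sum_{j<T}\|v_j\|$. Iterating over periods gives (5). ∎

For the converse, we generate data that a matrix of the class interpolates and that confine the controller to a polynomial trajectory.

**Proposition 2.** *Let $M,M_0\in\mathcal A$, and let $\xi$ be a unit vector on which $M$ acts. Let $\hat A$, of size $n$, be the direct sum of $d$ copies of $M$ and at least $rT$ copies of $M_0$. For every controller there are $A\in\mathcal A$ of size $n$, an initial state of norm $\sqrt d$, and a polynomial trajectory such that, with $v=0$,*
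$$\|x_T\|\ge\|p(M)\xi\|\qquad\text{for every entry }p\text{ of }X_T.$$

*Proof.* We build a trajectory $(\hat x,\hat u)$ of (1) with matrix $\hat A$. We also build an isometry $O$ into $\mathbb R^n$, defined on the span $\mathcal S$ of all state and input blocks produced so far. The $i$th block of $\hat x_0$ is $\xi$, placed in the $i$th copy of $M$. Initially $O$ is the identity on $\mathcal S$.

At time $k$, give the controller the states $x_j=(I_d\otimes O)\hat x_j$, $j\le k$. Process the $r$ blocks $w$ of its answer $u_k$ one at a time:

- Write $w=Ow'+w''$, with $w'\in\mathcal S$ and $w''\perp O\mathcal S$.
- Choose a unit vector $f$ in a copy of $M_0$ not yet used. Since $\hat A$ is block diagonal, $f\perp\mathcal S$.
- Take $w'+\|w''\|f$ as the corresponding block of $\hat u_k$. If $w''\ne0$, extend $O$ by $Of=w''/\|w''\|$.

Then compute $\hat x_{k+1}$ and extend $O$ isometrically to the enlarged span. After $T$ steps, extend $O$ to an orthogonal matrix and set $A=O\hat AO^\top\in\mathcal A$. By construction, $x_k=(I_d\otimes O)\hat x_k$ is the closed-loop trajectory for $A$.

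Call a polynomial row $(p_1,\dots,p_d)$ a *symbol* of a vector if the component of that vector in the $i$th copy of $M$ is $p_i(M)\xi$, for every $i$. Applying $\hat A$ multiplies a symbol by $t$, and each $f$ has symbol zero. Inductively, the blocks of $\hat x_k$ have the rows of $X_k$ as symbols, and those of $\hat u_k$ have symbols in $\mathcal V_k$. Taking the latter as the rows of $U_k$ defines the polynomial trajectory. The bound follows from $\|x_T\|=\|\hat x_T\|$. ∎

One choice of $M$ works for all trajectories.

**Lemma 1.** *For each $T$ there are $M\in\mathcal A$ and a unit vector $\xi$ such that $\|p\|_K\le2(T+1)\|p(M)\xi\|$ for all real $p$ of degree at most $T$. For $\mathcal A=\mathcal L_L$, one can take $M$ of size $T+1$.*

*Proof.* Consider the functionals $p\mapsto\eta^\top p(A)\xi$, with $A\in\mathcal A$ and unit vectors $\eta,\xi$. They form a bounded set spanning a space of dimension $J\le T+1$. Choose $J$ of them, given by $(M_i,\xi_i,\eta_i)$, whose determinant is at least half the supremum in absolute value. By Cramer's rule, every functional in the set is a combination of these with coefficients of modulus at most $2$. Hence
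$$\|p\|_K\le\|p\|_{\mathcal A}\le2\sum_i\|p(M_i)\xi_i\|\le2J\|p(M)\xi\|,$$
where $M=\bigoplus M_i$ and $\xi=J^{-1/2}\bigoplus\xi_i$.

For $\mathcal L_L$, take $L$ times the shift on $\mathbb R^{T+1}$, with $\xi$ the first basis vector. Then $\|p\|_K\le\sum_j|p_j|L^j\le\sqrt{T+1}\,\|p(M)\xi\|$. ∎

The next result limits how fast any polynomial trajectory can decay.

**Proposition 3.** *Let $\sigma$ be either of the following numbers, assumed finite:*

1. $\sigma=\ln(\rho(H)\operatorname{cap}K)$;
2. $\sigma=\frac1\nu\big(\sum_{i=1}^\nu\ln|\lambda_i|-\min\{\nu,m\}\,g_K(t_0)\big)$, *where $t_0\in\mathbb C$ and $\lambda_1,\dots,\lambda_\nu$ are some of the uncontrollable eigenvalues of $(F+t_0H,G)$, counted with algebraic multiplicity.*

*There is $c>0$ such that, for every $T\ge1$ and every polynomial trajectory, some entry $p$ of $X_T$ satisfies $\|p\|_K\ge ce^{\sigma T}$.*

*Proof.* Some entry of $H^T$, the $T$th power of $H$, has modulus at least $\rho(H)^T/d$. It is the leading coefficient of an entry of $X_T$ of degree $T$. The definition of capacity gives the first case.

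For the second case, we claim that every $\nu\times\nu$ minor formed from complex combinations of rows in $\mathcal V_k$ has degree at most $k\min\{\nu,m\}$. This is clear for $k=0$.

Let $\mathcal W_k\subset\mathcal V_k$ be the span of the rows of $HX_k$, so that $\dim\mathcal W_k\le m$ and $\mathcal V_{k+1}\subset\mathcal V_k+t\mathcal W_k$. Expand a minor from $\mathcal V_{k+1}$ multilinearly. Terms with more than $m$ rows from $t\mathcal W_k$ vanish. Every other term is $t^j$ times a minor from $\mathcal V_k$, with $j\le\min\{\nu,m\}$. This proves the claim.

Triangularizing the uncontrollable part gives a complex $\nu\times d$ matrix $W$ of rank $\nu$ with
$$WG=0,\qquad W(F+t_0H)=\Lambda W,$$
where $\Lambda$ has eigenvalues $\lambda_1,\dots,\lambda_\nu$. Therefore $WX_T(t_0)=\Lambda^TW$, whatever the gains.

Select $\nu$ independent columns of $W$, and let $\Delta(t)$ be the corresponding minor of $WX_T(t)$. By (3) and the claim,
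$$c\prod_i|\lambda_i|^T=|\Delta(t_0)|\le e^{T\min\{\nu,m\}g_K(t_0)}\,\|\Delta\|_K .$$
Finally, $\|\Delta\|_K$ is at most a constant times the $\nu$th power of the largest $\|p\|_K$ among the entries of $X_T$. ∎

## IV. Dimension-free stabilization in LTI systems

### A. Necessary and sufficient conditions

Call an eigenvalue *unstable* if its modulus is at least one. Consider the following conditions.

**(C1)** $\rho(H)\operatorname{cap}K<1$.

**(C2)** For every $t\in\mathbb C$ and every choice of $\nu\ge1$ unstable uncontrollable eigenvalues of $(F+tH,G)$, counted with algebraic multiplicity,
$$\sum_{i=1}^\nu\ln|\lambda_i|<\min\{\nu,m\}\,g_K(t).$$

Condition (C2) includes values $t\notin K$, which are eigenvalues of no admissible matrix. Such values matter because polynomials of limited degree can separate them from $K$ only at the rate $g_K(t)$.

**Assumption 2.** One of the following holds.

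(a) $H$ is invertible.

(b) $H=EC$ has rank one, $CE\ne0$, $G\ne0$, and $(C,F)$ is observable. Moreover, the entries of $C\operatorname{adj}(\lambda I-F)\,[E\ \ G]$ have no common root with $|\lambda|\ge1$.

**Theorem 1.** *Let Assumption 1 hold.*

1. *If (1) is dimension-free stabilizable over $\mathcal A$, then (C1) and (C2) hold.*
2. *Under Assumption 2, conditions (C1) and (C2) are also sufficient. The controller can be taken linear and periodic, with period and gains independent of $n$.*
3. *Let $\mathcal A=\mathcal L_L$, and suppose that an inequality in (C1) or (C2) holds with $>$ in place of $<$. Then there is $\kappa>0$ such that, for all large $n$ and every controller, some $A\in\mathcal L_L$ and some initial state of norm $\sqrt d$ give $\max_k\|x_k\|\ge e^{\kappa n}$ with $v=0$.*

*Proof of 1) and 3).* Propositions 2 and 3 and Lemma 1 give, for each $T$, a dimension in which every controller admits a noise-free trajectory with
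$$\|x_0\|=\sqrt d,\qquad \|x_T\|\ge\frac{c\,e^{\sigma T}}{T+1}. \tag{6}$$
The constant does not depend on $T$. Comparing with (5) and letting $T\to\infty$ gives $\sigma\le\ln\varrho<0$. This is (C1) or (C2), according to the choice of $\sigma$. The cases $\rho(H)\operatorname{cap}K=0$ and $g_K(t)=\infty$ satisfy the conditions trivially.

For $\mathcal L_L$, take $M_0=0\in\mathbb R^{1\times1}$. Then (6) is available in every dimension $n\ge d(T+1)+rT$. If $\sigma>0$, choosing $T=\lfloor(n-d)/(d+r)\rfloor$ proves 3). ∎

Part 2) is proved next under Assumption 2(a), and in the Appendix under Assumption 2(b).

### B. Invertible coupling

*Proof of 2) under Assumption 2(a).* Consider the algebra of finite sums $P=\sum_kp_k(t)s^k$ with $\deg p_k\le k$. It is generated by $s$ and $\tau=st$. Complete it in the submultiplicative seminorm $\|P\|=\sum_k\|p_k\|_{\mathcal A}$.

A character of this Banach algebra is evaluation at a point $(s_0,\tau_0)$ with $|s_0|\le1$. Apply it to the powers of $s^{\deg p}p(t)$ and use (2). There are two cases:

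- If $s_0=0$, then $|\tau_0|\le\operatorname{cap}K$.
- If $s_0\ne0$, then $g_K(\tau_0/s_0)\le\ln(1/|s_0|)$.

It follows that
$$\mathsf M=[\,I-sF-\tau H\quad -sG\,]$$
has full row rank at every character. In the first case this is a consequence of (C1). In the second, a rank drop would make $1/s_0$ an unstable uncontrollable eigenvalue at $t=\tau_0/s_0$, contradicting (C2) with $\nu=1$.

The maximal minors $\Delta_i$ of $\mathsf M$ thus lie in no common maximal ideal, so a combination of them equals $1$. Approximate its coefficients by finite sums and take real parts. This gives real finite sums $b_i$ with
$$\sum_ib_i\Delta_i=1-\varepsilon,\qquad\|\varepsilon\|\le1/2 .$$
The Neumann series of $(1-\varepsilon)^{-1}$ is a formal series in $s$ that retains the degree constraint and has summable coefficient norms. Cramer's rule now yields series $X=\sum X_ks^k$ and $U=\sum U_ks^k$ with the same two properties and
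$$(I-sF-stH)X-sGU=I .$$
Thus $X_0=I$, $X_{k+1}=(F+tH)X_k+GU_k$, and $\|X_k\|_{\mathcal A}\to0$.

The leading coefficient $H^j$ of each $X_j$ is invertible, so $\mathcal V_k$ contains every row of degree at most $k$. In particular it contains the rows of $U_k$. Hence $(X_k)$ is a polynomial trajectory, and Proposition 1 applies. ∎

**Remark 1.** From $x_0=0$, the periodic controller gives $x_k=\sum_{j<k}\Phi_{kj}[A]v_j$. The kernel is periodic and decays exponentially in $k-j$, uniformly over $\mathcal A$. Grouping terms by lag and phase gives $\|[x_1\cdots x_N]\|\le c\|V\|$, where $V=[v_0\cdots v_{N-1}]$. The noise model $VV^\top\preceq\epsilon^2NI$ of [1] therefore yields $\sum_{k\le N}x_kx_k^\top\preceq c^2\epsilon^2NI$, with $c$ independent of $n$ and $N$.

### C. Norm bounds and examples

**Corollary 1.** *If $H$ is invertible, (1) is dimension-free stabilizable over $\mathcal L_L$ if and only if*
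$$\operatorname{rank}[\,I-sF-\tau H\quad sG\,]=d\qquad\text{for all complex }|s|\le1,\ |\tau|\le L .$$

*Proof.* At $s=0$, this is (C1). Since $m=d$, condition (C2) reduces to $\nu=1$. Substitute $\lambda=1/s$ and $t=\tau/s$, and use (4). ∎

By the Hautus test, every plant in the class is stabilizable with known $A$ exactly when the same rank condition holds for $0<|s|\le1$ and $|\tau|\le L|s|$. The cost of learning in high dimension is the enlargement of this region to the full bidisc.

Next consider the model of [1] with known drift and actuator dynamics:
$$y_{k+1}=Ay_k+\sum_{i\ge0}a_iy_{k-i}+\sum_{i\ge0}b_iu_{k-i}+v_k. \tag{7}$$
The sums are finite, the coefficients are real scalars, and not all $b_i$ vanish. Put $\alpha(s)=1-\sum a_is^{i+1}$ and $\beta(s)=\sum b_is^i$.

**Corollary 2.** *Let $\mathcal T$ be the finite set of $t$ for which $\alpha(s)-ts$ and $\beta(s)$ share a root in $|s|\le1$. Let $\mathcal M(t)$ be the product of the reciprocal moduli of those common roots, with multiplicity. Under Assumption 1, (7) is dimension-free stabilizable if and only if*
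$$\operatorname{cap}K<1\qquad\text{and}\qquad\ln\mathcal M(t)<g_K(t)\ \text{ for all }t\in\mathcal T .$$
*For $\mathcal L_L$, this reads*
$$L<\min\Big\{1,\ \min_{t\in\mathcal T}\frac{|t|}{\mathcal M(t)}\Big\}.$$

*Proof.* Use the observer canonical form of (7), whose state is computed from past outputs and inputs. Here $CE=1$ and $C\operatorname{adj}(\lambda I-F)E=\lambda^{d-1}$, so Assumption 2(b) holds. The nonzero uncontrollable eigenvalues at $t$ are the reciprocals of the common roots. Apply Theorem 1 with $m=1$. ∎

**Example 1 (the value of a prior).** For $x_{k+1}=Ax_k+u_k+v_k$, the exact condition is $\operatorname{cap}K<1$. The standard capacities [22] give:

| Prior | $K$ | Exact condition |
|---|---|---|
| $\Vert A\Vert\le L$ | disc | $L<1$ |
| $\Vert A\Vert\le L$, $A+A^\top\succeq0$ | half-disc | $L<3\sqrt3/4$ |
| $\Vert A\Vert\le L$, $A=A^\top$ | $[-L,L]$ | $L<2$ |

In the second row, normal matrices show that $K$ contains the half-disc. The bounds $\|A\|\le L$ and $\|e^{-A}\|\le1$ give the reverse inclusion.

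**Example 2 (delay).** For $y_{k+1}=(aI+A)y_k+u_{k-\delta}+v_k$, the set $\mathcal T$ is empty. The threshold over $\mathcal L_L$ is $L=1$, for every $a$ and $\delta$.

Now use a scalar LTI controller on every coordinate. The closed-loop transfer function from $Ay$ to $y$ begins with $s+as^2+\dots+a^\delta s^{\delta+1}$. Stability for all scaled rotations $A$ forces its $H_\infty$ norm below $1/L$. Hence such a design needs $L<(1+a^2+\dots+a^{2\delta})^{-1/2}$. Taking $a=2$ and $\delta=5$ gives the number in the Introduction.

**Example 3 (two modes sharing one channel).** Take $\alpha=1+6s^2$ and $\beta=(1-2s)(1-3s)$. Then $\alpha-5s=\beta$, so $\mathcal T=\{5\}$ and $\mathcal M(5)=6$. Every plant with $\|A\|<5$ is stabilizable. Testing the two modes separately would suggest the dimension-free threshold $1$. The true threshold is $5/6$, and for every larger $L$ the worst-case peak is exponential in $n$.

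## V. Conclusions

For invertible couplings and nondegenerate rank-one couplings, two explicit inequalities decide whether data and prior knowledge permit dimension-free stabilization. The prior enters only through its spectrum. A fixed number of samples per period attains the limit, and no deterministic nonlinear controller extends it.

For the remaining couplings we have proved necessity only. Randomized controllers, and known dynamics without the Kronecker structure in (1), are not covered. The period and the constants in (5) are independent of $n$, but they can be large and we have not optimized them.

## Appendix

### A. Extremal polynomials

We need a classical property of Fekete points [22] and include the argument.

**Lemma 2.** *Let $\eta>\operatorname{cap}K$, and let $0\le g_i<g_K(t_i)$ for finitely many points $t_i$. There is a real monic polynomial $q$, of some degree $\ell\ge1$, with*
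$$\|q\|_K<\eta^\ell\qquad\text{and}\qquad\|q\|_K<e^{-\ell g_i}|q(t_i)|\ \text{ for all }i .$$

*Proof.* Note that $t_i\notin K$. If $K$ is finite, take $q=\prod_{z\in K}(t-z)$.

Otherwise, add the conjugates of the $t_i$ to the list. Choose $z_0,\dots,z_N\in K$ maximizing the modulus of the Vandermonde determinant. Their Lagrange polynomials $l_j$ satisfy $\|l_j\|_K=1$. Let $l_*$ be one whose leading coefficient has the largest modulus, and let $q_N$ be its monic multiple. Comparing the product formulas gives $|l_j(t_i)|\le c|l_*(t_i)|$, with $c$ independent of $N$.

Lagrange interpolation then gives, for $\deg p\le N$,
$$|p(t_i)|\le c(N+1)\,\|p\|_K\,\frac{|q_N(t_i)|}{\|q_N\|_K}.$$
If $p$ is monic of degree $N$, comparing leading coefficients gives $\|q_N\|_K\le(N+1)\|p\|_K$.

Insert powers of fixed polynomials that nearly attain $g_K(t_i)$ and $\operatorname{cap}K$. For a large common multiple $N$ of their degrees, $q_N$ satisfies all the required inequalities. Multiplying $q_N$ by its coefficientwise conjugate gives $q$. ∎

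### B. Proof of Theorem 1, part 2), under Assumption 2(b)

The controller works in rounds. Each round shrinks selected components of the state and postpones the others. Components attached to different values of $t$ can be treated together, whereas those attached to the same value must take turns.

**Step 1: Polynomial model.** Put $\alpha(s)=\det(I-sF)$. By observability,
$$x\mapsto\phi(s)=\alpha(s)\,C(I-sF)^{-1}x$$
identifies $\mathbb R^d$ with the polynomials of degree less than $d$. Under this identification, $Cx=\phi(0)$, and $Fx$ becomes $(\phi-\alpha\phi(0))/s$.

Let $e(s)$ represent $E$, and let $\beta_i(s)$ represent the columns of $G$. Write their greatest common divisor as $\beta=\sum_i\beta_i\chi_i$, and put
$$\gamma=se,\qquad\theta=s\beta .$$
Then $\deg\theta\le d$ and $|e(0)|=\rho(H)>0$. By assumption, $e$ and $\beta$ have no common root in $|s|\le1$.

A *row* will mean an element of $\mathbb R[t]^{1\times d}$. Each matrix $X_k$ corresponds to a polynomial $\phi_k(s)$ with row coefficients, and those of $\phi_0$ span $\mathcal V_0$. The free update is
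$$\phi\mapsto\big(\phi-(\alpha-t\gamma)\phi(0)\big)/s. \tag{8}$$
If the $i$th input has generating series $\chi_iU$, the outputs $y_k=CX_k$ satisfy
$$(\alpha-t\gamma)\sum_ky_ks^k=\phi_0+\theta U. \tag{9}$$

**Step 2: Plans and rounds.** A *plan at time $k$* is a triple $(Y,U,\phi)$ of polynomials in $s$ with row coefficients. Write $Y=\sum y_js^j$, and set $\mathcal K_j=\mathcal V_0+\operatorname{span}\{ty_i:i<j\}$ for $j\le k$. We require:

- $(\alpha-t\gamma)Y+s^k\phi=\phi_0+\theta U$, and $\deg_s\phi<\deg\theta$;
- all coefficients of $Y$ lie in $\operatorname{span}\{y_i:i<k\}$;
- all coefficients of $\phi$ lie in $\mathcal K_k$;
- the coefficient of $s^j$ in $U$ lies in $\mathcal K_{\min\{j,k\}}$.

Dividing $\phi_0$ by $\theta$ gives a plan at time $0$, with $Y=0$.

By (9), applying $U$ produces the output series
$$Y+s^k(\alpha-t\gamma)^{-1}\phi. \tag{10}$$
Its first $k$ terms are those of $Y$. Since $E\,ty_j=X_{j+1}-FX_j-GU_j$, induction gives $\mathcal K_j\subset\mathcal V_j$ for $j\le k$. Every plan therefore defines a polynomial trajectory.

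For a list $w=(w_0,\dots,w_N)$, write
$$w(t)=\sum_iw_it^{N-i},\qquad w^\sharp=\sum_iw_i\alpha^{N-i}\gamma^i .$$
Lists are multiplied by convolution, and both operations respect this product.

*Claim.* Let $h\in\mathbb R[s]$ have degree less than $\deg\theta$, with $h(0)\ne0$. Suppose that the $w_i$ and the coefficients of a polynomial $\phi^\circ$ lie in $\mathcal K_k$, and that
$$\phi\equiv hw^\sharp+s^N\phi^\circ\pmod\theta. \tag{11}$$
Then the plan extends to time $k+N$, with
$$\phi'\equiv he^Nw(t)+\phi^\circ\pmod\theta. \tag{12}$$

To prove this, reduce $\phi^\circ$ modulo $\theta$ and put $\zeta_j=\sum_{i\le j}w_it^{j-i}$. Telescoping gives
$$w^\sharp=(\alpha-t\gamma)Q+\gamma^Nw(t),\qquad Q=\sum_{j<N}\zeta_j\alpha^{N-1-j}\gamma^j .$$
Define $U^{(1)}$, $U^{(2)}$ and $\phi'$ by polynomial division:
$$\phi=hw^\sharp+s^N\phi^\circ+\theta U^{(1)},\qquad he^Nw(t)+\phi^\circ=\phi'+\theta U^{(2)} .$$
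Then $Y'=Y+s^khQ$ and $U'=U-s^kU^{(1)}-s^{k+N}U^{(2)}$ satisfy the first requirement.

For $j<N$, the coefficient $y'_{k+j}$ equals $h(0)e(0)^j\zeta_j$ plus a combination of earlier $\zeta_i$ and of $y_0,\dots,y_{k-1}$. Hence $\zeta_j\in\operatorname{span}\{y'_i:i\le k+j\}$, which gives the second requirement. It also gives $w(t)=t\zeta_{N-1}+w_N\in\mathcal K_{k+N}$. So $\phi'$ and $U^{(2)}$ have coefficients in $\mathcal K_{k+N}$, while $U^{(1)}$ has coefficients in $\mathcal K_k$. This proves the claim.

With rounds of a fixed length $N$, the degrees of $Y$ and $U$ in $s$ stay below $k+D$, where $D$ depends only on $N$ and $d$.

**Step 3: Scheduling.** Split
$$\mathbb R[s]/(\theta)=\mathcal R_0\oplus\mathcal R_u\oplus\mathcal R_s$$
according to the roots at $0$, in $0<|s|\le1$, and in $|s|>1$. In $\mathcal R_u$, the element $\gamma$ is invertible. Put $\hat t=\alpha/\gamma\in\mathcal R_u$.

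Decompose $\mathcal R_u$ first according to the irreducible real factors of $\theta$. Then decompose each summand into indecomposable cyclic subspaces for multiplication by $\hat t$. Call these subspaces *pieces*. A piece $\mathcal P$ has:

- a cyclic generator $b_{\mathcal P}$;
- eigenvalues $\{t_{\mathcal P},\bar t_{\mathcal P}\}$ of $\hat t$;
- a growth rate $\lambda_{\mathcal P}\ge1$, the reciprocal modulus of the roots of its factor of $\theta$.

Pieces with the same eigenvalues form a *group*.

Fix an eigenvalue $t_0$ of a group. The complexification of $\mathcal R_u$, modulo $\hat t-t_0$, is $\mathbb C[s]/(\delta)$. Here $\delta$ is the part of $\gcd(\alpha-t_0\gamma,\beta)$ with roots in $0<|s|\le1$. Each piece of the group contributes one dimension to this quotient, and the other pieces contribute none. The reciprocal roots of $\delta$ therefore have moduli $\lambda_{\mathcal P}$, one for each piece of the group.

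Reduction modulo $\delta$ is surjective, annihilates every $\beta_i$, and turns (8) at $t=t_0$ into multiplication by $s^{-1}$. These reciprocal roots are thus uncontrollable eigenvalues of $(F+t_0H,G)$. By (C2) with $m=1$,
$$\sum_{\mathcal P\text{ in the group}}\ln\lambda_{\mathcal P}<g_K(t_0).$$

We can therefore choose positive integers $R$ and $n_{\mathcal P}$, and numbers $0<g_{\mathcal P}<g_K(t_{\mathcal P})$, such that
$$\sum_{\mathcal P\text{ in a group}}n_{\mathcal P}\le R,\qquad n_{\mathcal P}\,g_{\mathcal P}>R\ln\lambda_{\mathcal P}. \tag{13}$$
Fix a cycle of $R$ rounds that *serves* each piece $\mathcal P$ exactly $n_{\mathcal P}$ times, and serves at most one piece of each group per round.

By (C1) and Lemma 2, there is a real monic $q$ of degree $\ell$ with
$$\rho(H)^\ell\|q\|_K<1,\qquad\|q\|_K<e^{-\ell g_{\mathcal P}}|q(t_{\mathcal P})|\ \text{ for all }\mathcal P. \tag{14}$$
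We identify $q$ with its coefficient list, so that $q^\sharp(0)=1$. All rounds have length $N=j\ell+d$, where $j$ is fixed below.

**Step 4: One round.** Consider a plan at time $k$. Let $\omega_0$ be the component of $\phi$ in $\mathcal R_0$. Let $\omega_{\mathcal P}$ and $\omega_s$ be the components of $s^k\phi$ in $\mathcal P$ and $\mathcal R_s$. We measure each component by the largest $\|\cdot\|_{\mathcal A}$ of its coordinate rows in a fixed basis. Suppose that
$$\|\omega_0\|\le\kappa_0,\qquad\|\omega_{\mathcal P}\|\le\kappa_{\mathcal P},$$
with all bounds positive. Let $\mathcal S$ be the set of pieces served in this round.

For real lists $p=(p_0,\dots,p_d)$, consider the linear map
$$p\mapsto\big(p^\sharp\text{ in }\mathcal R_0,\ \ (p(\hat t)\,b_{\mathcal P})_{\mathcal P\in\mathcal S}\big).$$
This map is onto $\mathcal R_0\oplus\bigoplus_{\mathcal S}\mathcal P$. Indeed, let $\mu=\dim\mathcal R_0$. The first $\mu$ entries determine the $\mathcal R_0$ component through an invertible triangular matrix, because $\alpha(0)e(0)\ne0$. There remain $d+1-\mu\ge\dim\mathcal R_u$ entries. They reach all the other components by the Chinese remainder theorem, since the served pieces have pairwise coprime minimal polynomials.

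Fix a right inverse for each of the finitely many sets $\mathcal S$. Applying it gives a list $p$ of rows in $\mathcal K_k$ with
$$p^\sharp=\omega_0/\kappa_0\ \text{ in }\mathcal R_0,\qquad p(\hat t)\,b_{\mathcal P}=\omega_{\mathcal P}/\kappa_{\mathcal P}\ \ (\mathcal P\in\mathcal S),\qquad\|p(t)\|_{\mathcal A}\le c .$$
The constant is independent of $j$, $k$ and the bounds $\kappa$.

Take $w=q^jp$, and define $h$ modulo $\theta$ by
$$h=\kappa_0(q^\sharp)^{-j}\ \text{ in }\mathcal R_0,\qquad s^k\gamma^Nh=\sum_{\mathcal P\in\mathcal S}\kappa_{\mathcal P}\,q(\hat t)^{-j}b_{\mathcal P}\ \text{ in }\mathcal R_u,\qquad h=0\ \text{ in }\mathcal R_s .$$
The inverses exist by (14), and $h(0)=\kappa_0\ne0$.

In $\mathcal R_0$ we have $hw^\sharp=\omega_0$. In $\mathcal R_u$ we have $w^\sharp=\gamma^Nw(\hat t)$, so $s^khw^\sharp=\sum_{\mathcal S}\omega_{\mathcal P}$. Thus (11) holds with $\phi^\circ=0$ in $\mathcal R_0$ and $\phi^\circ=s^{-N}(\phi-hw^\sharp)$ in the other two summands.

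By (12), the components at time $k+N$ are
$$\omega_0'=\kappa_0\,e^N(q^\sharp)^{-j}\,w(t),\qquad\omega'_{\mathcal P}=\kappa_{\mathcal P}\,q(\hat t)^{-j}b_{\mathcal P}\,w(t)\quad(\mathcal P\in\mathcal S).$$
The unserved $\omega_{\mathcal P}$ and $\omega_s$ are unchanged.

Now $\|w(t)\|_{\mathcal A}\le c\|q^j\|_{\mathcal A}$. Multiplication by $e^\ell/q^\sharp$ on $\mathcal R_0$ has spectral radius $\rho(H)^\ell$. The operator $q(\hat t)^{-1}$ on $\mathcal P$ has spectral radius $1/|q(t_{\mathcal P})|$. By (2) and the strict inequalities (14), we can fix $j$ so large that in every round
$$\|\omega_0'\|\le\tfrac12\kappa_0,\qquad\|\omega'_{\mathcal P}\|\le e^{-g_{\mathcal P}N}\kappa_{\mathcal P}\quad(\mathcal P\in\mathcal S).$$
These become the bounds $\kappa$ for the next round.

**Step 5: Conclusion.** After $i$ cycles, the time is $k=iRN$, and $\|\omega_0\|\le c\,2^{-iR}$. The remaining components of $\phi$ are $s^{-k}\omega_s$ and $s^{-k}\omega_{\mathcal P}$. The first tends to zero because $s^{-1}$ has spectral radius less than one on $\mathcal R_s$. For the others, (13) gives
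$$\|s^{-k}\omega_{\mathcal P}\|\le c\,k^d\,\lambda_{\mathcal P}^{\,iRN}\,e^{-g_{\mathcal P}n_{\mathcal P}iN}\longrightarrow0 .$$
Hence $\|\phi\|\to0$ as $i\to\infty$.

Stop after $i$ cycles and apply the inputs of the final plan. Let $D'=D+\max_l\deg\chi_l$, which does not depend on $i$, and put $T=k+D'$. From time $T$ on, the inputs vanish. By (10), the outputs from then on are those of the free motion started from $\phi$ at time $k$.

By (9), a state is determined by its zero-input outputs. So $X_T=(F+tH)^{D'}\phi$, with $\phi$ read as a state. Therefore $\|X_T\|_{\mathcal A}\le c\|\phi\|\le1/2$ for large $i$, and Proposition 1 completes the proof. ∎
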